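# The Floor of the Generalization Gap under Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Chaudhari (2025) express the leave-one-out generalization gap of gradient flow as a positive semi-definite quadratic form in the initial residual. Such a formula keeps the held-out loss above the training loss at all times. We show that this already fails in linear regression, and we determine exactly what can replace it. For least squares with any fixed kernel, data distribution and sample size, we bound the expected test loss from below by an explicit function of the expected training curve. For every training curve with bounded spectrum, the bound is attained in a high-dimensional limit with one informative feature. Two sharp laws follow. When the training loss has fallen to a small fraction $\tau$ of its initial value, the test loss can fall to a fraction $(e^2+o(1))\,\tau^2\log^2(1/\tau)$, and no further. When the training loss decays like $t^{-a}$, the test loss can have a larger exponent if and only if $a>2$, and the largest is then $2a-2$. For smooth nonlinear predictors there is no floor: the test loss can be nearly zero while the training loss stays near its initial value forever.

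**Keywords:** generalization gap, gradient flow, effective Gram matrix, lower bounds, scaling laws

## 1 Introduction

Take a label $y=\pm1$ and an input whose first coordinate equals $y$. In 99% of the samples the other coordinates are zero. In the remaining 1% they hold Gaussian noise of squared norm about $n$, spread over $d\gg n$ dimensions. Fit a linear predictor to $n$ such samples by gradient flow on the squared loss. Section 4.1 shows that, as $n\to\infty$, the test loss drops below the training loss at time $5\log(3/2)$ and stays below it. Their ratio tends to $5/9$. Early in training, the flow uses the noise to fit the corrupted samples. Once it has learned the first coordinate, it overshoots on those samples and has to unlearn the noise. Fresh samples never pay this cost.

The usual descriptions of the generalization gap leave no room for this behavior. The expected gap of an empirical risk minimizer is non-negative, and so is the fixed-design optimism of early-stopped least squares. Yang and Chaudhari (2025) describe the gap of gradient flow, for any smooth loss, through a positive semi-definite "effective Gram matrix". In the example, no such matrix can represent either the true gap or its leave-one-out version. This raises the question of how far below the training loss the test loss can be.

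### 1.1 Contributions of this paper

We answer this question exactly for predictors that are linear in their weights. Let $\mathcal R(t)$ and $\mathcal T(t)$ be the expected test and training losses. We construct a *floor* $\mathcal F(t)$, which depends only on the curve $\mathcal T$, such that
$$\mathcal R(t)\ \ge\ \mathcal F(t)$$
for every distribution, dimension and sample size. The difference $\mathcal F-\mathcal T$ is again an expected quadratic form in the initial residual, but its matrix is negative semi-definite. We then construct problems that reproduce a prescribed training curve and attain the floor as $n\to\infty$. Every larger value occurs too, so the floor is all that the training curve implies about the test loss at a given time.

The floor lies strictly below the training loss unless the training curve is a constant plus one exponential. We derive from it the two laws in the abstract, including the constant $e^2$ and the transition at $a=2$. We extend it to gradient descent and momentum, where it gives an exact criterion for zero test loss to be compatible with positive training loss. Finally, a gated predictor shows that no version of the floor holds for all smooth models.

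## 2 Preliminaries

The dataset $S_n$ consists of $n$ independent samples $z_i=(x_i,y_i)$ from a distribution with $\mathbb Ey^2<\infty$. Inputs lie in a Euclidean or separable Hilbert space, so kernel regression is included. Except in Section 4.3, the loss is $\ell(w,z)=\frac12(y-w\cdot x)^2$. Gradient flow $w(t)$ on the average training loss starts at $0$.

Write $R(S_n,t)$ and $R_{\rm train}(S_n,t)$ for the test and training losses of $w(t)$, and $\mathcal R(t)$ and $\mathcal T(t)$ for their expectations. Note that $\mathcal R(0)=\mathcal T(0)$. If $w^{-i}$ is the flow trained without $z_i$, the **averaged loss difference** of Yang and Chaudhari is
$$\bar\Delta_n(t)=\frac1n\sum_{i=1}^n\big[\ell(w^{-i}(t),z_i)-\ell(w(t),z_i)\big].$$

Let $X$ have rows $x_i^\top/\sqrt n$, let $\vec y=(y_i/\sqrt n)_i$, and put $P=XX^\top$. The residual $\vec r(t)=\vec y-Xw(t)$ satisfies $R_{\rm train}=\frac12\|\vec r\|^2$ and $\dot w=X^\top\vec r$. Define the scalar functions
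$$r_t(\lambda)=e^{-t\lambda},\qquad \phi_t(\lambda)=\int_0^te^{-u\lambda}\,du,\qquad\text{so that}\quad r_t+\lambda\phi_t=1 .$$
Then
$$\vec r(t)=r_t(P)\vec y,\qquad \vec\alpha(t):=\int_0^t\vec r(u)\,du=\phi_t(P)\vec y,\qquad w(t)=X^\top\vec\alpha(t).$$
We drop $t$ from the notation when it is fixed.

The **spectral measure** $\mu$ is the finite measure on $[0,\infty)$ defined by $\int\psi\,d\mu=\frac12\mathbb E[\vec y^\top\psi(P)\vec y]$. Thus
$$\mathcal T(t)=\int e^{-2t\lambda}\,d\mu(\lambda).\tag{1}$$
By uniqueness of Laplace transforms, the training curve determines $\mu$. We assume throughout that this curve is not constant, that is, $\mu((0,\infty))>0$.

## 3 Results

We compare the trained predictor with its mean over datasets, $m=\mathbb Ew(t)$. Let $\vec p=\vec y-Xm$ be the residual of this mean predictor on the training sample.

**Lemma 1.** *If $\mathcal R(t)<\infty$, then*
$$\tfrac12\mathbb E\|\vec p\|^2\le\mathcal R(t),\qquad \mathbb E\big[(\vec p-\vec r)\cdot\vec\alpha\big]=\mathbb E\|w-m\|^2 .$$

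Nothing else about the data enters our lower bound. Appendix S.1 contains the proofs for this section.

### 3.1 A negative semi-definite quadratic form bounds the gap from below

Fix $t>0$. For $\nu>0$ define
$$j_\nu(\lambda)=\frac{\lambda}{\lambda+\nu}\Big(r-\frac\nu2\phi\Big)^2,\qquad p_\nu(\lambda)=\frac{\nu}{\lambda+\nu}\cdot\frac{1+r}{2}.$$
Call a measurable function $p$ **feasible** if $p(0)=1$ and
$$C(p):=\int_{\lambda>0}\frac{(p-r)(1-p)}{\lambda}\,d\mu\ \ge\ 0 .$$
The integrand is at most $\lambda\phi^2/4\le t/4$, so $C(p)$ is well defined in $[-\infty,\infty)$.

**Lemma 2.** *The equation*
$$\int\lambda\Big(\frac{1+r}{\lambda+\nu}\Big)^2d\mu=\int\lambda\phi^2\,d\mu\tag{2}$$
*has a unique root $\nu_*>0$. The function $p_*=p_{\nu_*}$ satisfies $C(p_*)=0$. The **floor***
$$\mathcal F(t):=\int p_*^2\,d\mu\tag{3}$$
*has the two further descriptions*
$$\mathcal F(t)=\mathcal T(t)-\min_{\nu>0}\int j_\nu\,d\mu=\min_{p\ \rm feasible}\int p^2\,d\mu .$$
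*Moreover $0<\mathcal F(t)\le\mathcal T(t)$, with equality on the right only if the restriction of $\mu$ to $(0,\infty)$ is a single atom.*

The function $p_*$ is the residual that ridge regression with penalty $\nu_*$ leaves when it is fitted to the average of the initial and current residuals.

**Theorem 3.** *For every distribution, every $n\ge1$ and all $t,\nu>0$,*
$$\mathcal R(t)-\mathcal T(t)\ \ge\ -\tfrac12\,\mathbb E\big[\vec r(0)^\top j_\nu(P)\,\vec r(0)\big].\tag{4}$$
*In particular, $\mathcal R(t)\ge\mathcal F(t)$.*

*If the training curves of a sequence of problems converge pointwise on $[0,\infty)$ to a curve of the form (1), then the lower limit of their expected test losses is at least the floor of that curve.*

**Remark 4 (Contraction and the sign of the gap).** Lemma 1 also gives
$$\mathcal R-\mathcal T\ge\mathbb E[\vec r\cdot X(w-m)]=\tfrac12\,\frac{d}{dt}\,\mathbb E\|w-m\|^2 .$$
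The gap can therefore be negative only while trajectories trained on independent datasets are coming together. Contraction, which acts as a damping factor in the analysis of Yang and Chaudhari, can also carry the gap through zero.

### 3.2 One informative feature attains the floor

Let $(s,\theta,y)$ be bounded random variables on a probability space $(\Omega,\pi)$, with $\theta\ge0$. They represent a signal, a noise level and a label. For sample size $n$, use the input
$$x=\big(s,\ \sqrt{n\theta}\,\zeta\big)\in\mathbb R^{1+d},\qquad \zeta\sim N(0,I_d/d),\qquad d/n\to\infty,\tag{5}$$
where $\zeta$ is independent of the triple. Squared norms of order $n$ are the usual scaling in high-dimensional regression, and rescaling all inputs only changes the unit of time. On $L^2(\pi)$ define
$$Ag=\theta g+\langle s,g\rangle s .$$

**Lemma 5.** *Fix $t\ge0$ and put $c(t)=\langle s,\phi_t(A)y\rangle$. As $n\to\infty$ in model (5), the training and test losses converge in $L^1$ to*
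$$\mathcal T_\infty(t)=\tfrac12\|e^{-tA}y\|^2,\qquad \mathcal R_\infty(t)=\tfrac12\|y-c(t)s\|^2 .$$
*Also $\bar\Delta_n(t)\to\mathcal R_\infty(t)-\mathcal T_\infty(t)$ in $L^1$.*

Observe that $y-c(t)s=e^{-tA}y+\theta\,\phi_t(A)y$. If $\theta$ is constant, these two summands have a non-negative inner product, and the limiting gap is non-negative. Noise levels that differ between samples are enough to produce the extreme case.

**Theorem 6.** *Let $\mu$ be any finite, compactly supported measure on $[0,\infty)$ with $\mu((0,\infty))>0$. Define $\mathcal T$ and $\mathcal F$ by (1) and (3).*

*(i) For each $t>0$ there is a bounded triple with $\mathcal T_\infty\equiv\mathcal T$ and $\mathcal R_\infty(t)=\mathcal F(t)$.*

*(ii) If $\int_0^\infty\mathcal T<\infty$, there is a bounded triple, with $y$ proportional to $s$, such that $\mathcal T_\infty\equiv\mathcal T$ and*
$$\mathcal R_\infty(t)=\mathcal T(0)\left(\frac{\int_{t/2}^\infty\mathcal T(u)\,du}{\int_0^\infty\mathcal T(u)\,du}\right)^2\quad\text{for all }t\ge0.\tag{6}$$

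*(iii) For each $t>0$, every number above $\mathcal F(t)$ is the limit of the expected test losses at time $t$ along some sequence of problems whose training curves converge to $\mathcal T$.*

Theorems 3 and 6 identify $[\mathcal F(t),\infty)$ as the exact set of finite test losses compatible, in the limit, with the training curve. In part (ii) the labels are a noiseless linear function of the inputs.

### 3.3 Understanding the floor

The next two results are proved for $\mathcal F$. Their inequalities therefore hold both at finite $n$ and for limiting curves.

**Corollary 7.** *For all $t>0$,*
$$\mathcal R(t)\ \ge\ \frac{t^2\,\mathcal T(t)^2}{4\int_0^tu\,\mathcal T(u)\,du},\qquad\qquad \mathcal T(t)\ \le\ \sqrt{\mathcal R(t)}\cdot\frac1t\int_0^t\sqrt{\mathcal R(u)}\,du .$$

The second inequality bounds $\sqrt{\mathcal T}$ by the geometric mean of $\sqrt{\mathcal R}$ and its running average. In particular, the gap is non-negative whenever $\sqrt{\mathcal R}$ is at least its running average. If only the initial and current training losses are known, the answer is as follows.

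**Theorem 8 (Square law).** *Let $\tau=\mathcal T(t)/\mathcal T(0)$ and $\delta=\sqrt{\mathcal R(t)/\mathcal R(0)}$. If $\delta<1$, then*
$$\sqrt\tau\ \le\ 2\delta+\sqrt{\frac{\delta}{e\log(1/\delta)}}.\tag{7}$$
*Consequently, uniformly over problems and times,*
$$\frac{\mathcal R(t)}{\mathcal R(0)}\ \ge\ (e^2-o(1))\,\tau^2\log^2\frac1\tau\qquad\text{as }\tau\to0 .$$
*The constant $e^2$ cannot be increased, even for noiseless labels.*

The ratio of test loss to training loss can thus be arbitrarily small. This is an effect of late training. A numerical evaluation, which we do not use below, gives $\sup_\lambda j_\nu(\lambda)\approx0.013$ at $\nu=1.15/t$. By (4), the difference $\mathcal T-\mathcal R$ then never exceeds about 1.3% of the initial loss.

### 3.4 Extension to gradient descent and momentum

With prescribed step sizes and momentum coefficients, an iterate has the form $w=X^\top\phi(P)\vec y$ for a fixed polynomial $\phi$. Put $r=1-\lambda\phi$.

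**Proposition 9.** *Suppose that $\mu$ is compactly supported and $\int\lambda\phi^2d\mu>0$. Let $I=\int_{\lambda>0}(r/\lambda)\,d\mu\in(-\infty,\infty]$. If $I>0$, define the floor by (2) and (3). If $I\le0$, define it to be $\mu(\{0\})$.*

*The expected test loss is at least the floor. It converges to the floor along a sequence of problems (5) whose spectral measures converge weakly to $\mu$.*

The floor vanishes exactly when $\mu(\{0\})=0$ and $I\le0$. Zero test loss with positive training loss therefore requires $r$ to be negative on part of the spectrum, as happens with large steps or momentum.

## 4 Calculations for analytically tractable models

We now treat the opening example, power-law training curves, and a nonlinear predictor. The proofs are in Appendix S.2.

### 4.1 A clean feature with rare corruptions

In model (5), take $s=y=\pm1$. Independently of $y$, let $\theta=1$ with probability $h^2$ and $\theta=0$ otherwise, where $0<h<1/2$.

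**Lemma 10.** *In this model,*
$$\mathcal R_\infty(t)=\tfrac12e^{-2t}\cosh^2ht,\qquad \mathcal R_\infty(t)-\mathcal T_\infty(t)=\tfrac12e^{-2t}\sinh ht\,\big(2h\cosh ht-\sinh ht\big).$$
*The gap is positive on $(0,t_0)$ and negative on $(t_0,\infty)$, where $t_0=\frac1{2h}\log\frac{1+2h}{1-2h}$. The ratio $\mathcal R_\infty/\mathcal T_\infty$ tends to $1/(2-2h)$.*

The Introduction used $h=1/10$.

**Remark 11 (Comparison with the effective Gram matrix).** Yang and Chaudhari derive the equation $\frac d{dt}\bar\Delta_n=-\bar c_n\bar\Delta_n+\bar\epsilon_n$ with $\bar\epsilon_n\ge0$. They integrate it to obtain $\bar\Delta_n(t)=\vec r(0)^\top K_n(0,t)\vec r(0)$ with $K_n\succeq0$. Their contraction factor $\bar c_n$ is a ratio with denominator $\bar\Delta_n$, and this integration needs it to be locally integrable.

For $h=1/10$, Lemmas 5 and 10 give $\bar\Delta_n(1)>0>\bar\Delta_n(3)$ with probability tending to one. If $\bar c_n$ were integrable on $[1,3]$, variation of constants would keep $\bar\Delta_n$ positive there. Integrability is therefore an additional assumption, which does not follow from smoothness, convexity or a constant kernel.

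### 4.2 Power-law training curves

**Theorem 12.** *Suppose that $\mathcal T(t)=\Theta(t^{-a})$ as $t\to\infty$, where $a>0$. Then*
$$\mathcal F(t)=\begin{cases}\Theta(t^{-a}),&a<2,\\ \Theta(t^{-2}/\log t),&a=2,\\ \Theta(t^{-(2a-2)}),&a>2.\end{cases}$$
*For every $a>2$, a single bounded triple with noiseless labels has $\mathcal T_\infty(t)=\Theta(t^{-a})$ and $\mathcal R_\infty(t)=\Theta(t^{-(2a-2)})$.*

For $a<2$, the test loss is at least a constant multiple of the training loss, so non-negativity of the gap survives up to a constant factor. For $a>2$, the training loss can overstate the test loss by a power of $t$.

### 4.3 A gated predictor has no floor

Fix $0<\varepsilon<1/4$. Choose a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$, $\chi=0$ on $[1,\infty)$ and $|\chi'|\le2$. For weights $w=(c,v)\in\mathbb R^{1+d}$, let
$$f(w,x)=c\,\chi(v\cdot x)+\varepsilon\tanh(v\cdot x).$$
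All labels equal $1$, and the loss is $\frac12(1-f)^2$. With probability $\varepsilon$ the input is $0$. Otherwise it is $10\sqrt n/\varepsilon$ times a uniformly random coordinate vector in dimension $d=n^3$. The flow starts at $w=0$, where the loss is $1/2$.

**Proposition 13.** *With probability tending to one as $n\to\infty$,*
$$\inf_{t\ge0}R_{\rm train}(S_n,t)\ge\frac{1-4\varepsilon}2,\qquad \limsup_{t\to\infty}R(S_n,t)\le\frac1{n^2},\qquad \lim_{t\to\infty}\bar\Delta_n(t)\le-\frac{1-4\varepsilon}2 .$$

For any non-negative loss, the gap of gradient flow is at least minus the initial training loss. The proposition shows that this trivial bound is optimal over smooth predictors, even at infinite time.

## 5 Related Work and Discussion

**The sign of the generalization gap.** With a fixed design, optimism is a covariance penalty (Efron, 2004). It is non-negative for the smoother $I-e^{-tP}$ under independent label noise. Rosset and Tibshirani (2020) study the additional terms caused by a random design and prove that they are non-negative for ordinary least squares. Ali et al. (2019) compare the risk of gradient flow with that of ridge regression, and Patil et al. (2024) prove consistency of leave-one-out estimates along the gradient descent path. Our question comes from the positive semi-definite representation of Yang and Chaudhari (2025). Our examples do not conflict with their experiments or with their calculations for isotropic Gaussian inputs.

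**Test loss below training loss.** The closest earlier example is due to Ranade and Sahai (2026). In a deterministic single-spike model they compute the exact trade-off between training and test error over predictors in the span of the data. They show that good prediction can require a negative gap, and that one-pass stochastic gradient descent with a large step size achieves it. We obtain negative gaps for gradient flow, which has no step size, and we optimize over all distributions.

**Bounding the test loss by the training loss.** Ghosh and Belkin (2023) bound the test loss of linear predictors from below in terms of model size when the training loss is below the noise level. Our bound involves neither dimension nor noise. The standard convergence bound for convex gradient flow, applied with comparator $m$, gives $\mathcal R\ge\mathcal T-\|m\|^2/(2t)$. This becomes vacuous when the training loss decays faster than $1/t$, a range that contains the transition in Theorem 12. We know of no earlier sharp distribution-free bound in terms of the training curve.

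**Noise features and scaling laws.** That many weak, nearly orthogonal features act as a ridge penalty is well known (Bartlett et al., 2020; Kobak et al., 2020), and Lemma 5 is an instance of this idea. Our addition is to let the penalty vary across samples and to choose its distribution so as to match a prescribed spectrum. Power-law loss curves for kernel and random-feature dynamics are derived by Velikanov and Yarotsky (2021) and Bordelon et al. (2024). The threshold $a=2$ coincides with the classical saturation order of ridge regression (Engl et al., 1996), whose squared residual $(1+t\lambda)^{-2}$ cannot decay faster than $t^{-2}$.

**Scope.** The floor concerns expected losses, and we make no corresponding claim for each individual dataset. It holds at every $n$, but we attain it only as $n\to\infty$. In the power-law example this limit is taken before $t\to\infty$. The exact floor at a fixed sample size remains open.

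## Appendix S.1 Proofs and Calculations in Section 3

### S.1.1 Proof of Lemma 1

Since $\lambda\phi^2=(1-r)\phi\le t$, we have
$$\|w(t)\|^2\le t\|\vec y\|^2.\tag{8}$$
Thus $w$, $\vec r$ and $\vec\alpha$ are square integrable. Jensen's inequality, applied for each test sample, gives $\frac12\mathbb E(y-m\cdot x)^2\le\mathcal R(t)$. The left side equals $\frac12\mathbb E\|\vec p\|^2$ because $m$ is deterministic.

Finally, $\vec p-\vec r=X(w-m)$ and $X^\top\vec\alpha=w$. Hence
$$\mathbb E[(\vec p-\vec r)\cdot\vec\alpha]=\mathbb E[(w-m)\cdot w]=\mathbb E\|w-m\|^2.\qquad\blacksquare$$

### S.1.2 Proof of Lemma 2

The integrand on the left of (2) is at most $1/\nu$. The integral is continuous and strictly decreasing in $\nu$, and tends to $0$ as $\nu\to\infty$. As $\nu\downarrow0$ it tends to
$$\int_{\lambda>0}\frac{(1+r)^2}{\lambda}\,d\mu=\int\lambda\phi^2\,d\mu+4\int_{\lambda>0}\frac r\lambda\,d\mu,\tag{9}$$
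which may be infinite. This exceeds the right side of (2), which is positive. So there is exactly one root.

For $\lambda>0$,
$$\frac{(p_\nu-r)(1-p_\nu)}\lambda=\frac1\lambda\left[\Big(\frac{1-r}2\Big)^2-\Big(p_\nu-\frac{1+r}2\Big)^2\right]=\frac\lambda4\left[\phi^2-\Big(\frac{1+r}{\lambda+\nu}\Big)^2\right].$$
Therefore (2) says that $C(p_*)=0$.

Next, use $1-p=\lambda\phi-(p-r)$ and complete the square in $p-r$. For every real $p$ and $\lambda>0$, this gives
$$p^2-\nu\,\frac{(p-r)(1-p)}\lambda=r^2-j_\nu+\frac{\lambda+\nu}\lambda\,(p-p_\nu)^2 .$$
At $\lambda=0$, a feasible $p$ has $p^2=1=r^2-j_\nu$. Integrating, we obtain $\int p^2d\mu\ge\mathcal T-\int j_\nu\,d\mu$ for every feasible $p$ and every $\nu>0$. Equality holds at $(p_*,\nu_*)$. This proves both descriptions of $\mathcal F$.

We have $\mathcal F>0$ because $p_*>0$, and $\mathcal F\le\mathcal T$ because $j_\nu\ge0$. Equality requires $r/\phi=\nu_*/2$ for $\mu$-almost every $\lambda>0$. The function $r/\phi=\lambda/(e^{t\lambda}-1)$ is strictly decreasing, so this forces a single atom. $\blacksquare$

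### S.1.3 Proof of Theorem 3

We may assume that $\mathcal R(t)<\infty$. Put $v=w-m$ and $\vec b=\vec r-\frac\nu2\vec\alpha$. The two statements of Lemma 1 give, in turn,
$$2(\mathcal R-\mathcal T)\ \ge\ \mathbb E\big[2\vec r\cdot Xv+\|Xv\|^2\big]=\mathbb E\big[2\vec b\cdot Xv+\|Xv\|^2+\nu\|v\|^2\big].$$
For each dataset, the minimum of the last bracket over all $v$ is
$$-\vec b^\top X(X^\top X+\nu)^{-1}X^\top\vec b=-\vec b^\top P(P+\nu)^{-1}\vec b=-\vec y^\top j_\nu(P)\vec y .$$
Since $\vec r(0)=\vec y$, this proves (4). Equivalently, $\mathcal R\ge\mathcal T-\int j_\nu\,d\mu$, and Lemma 2 gives $\mathcal R\ge\mathcal F$.

For a sequence of problems as in the statement, the continuity theorem for Laplace transforms gives weak convergence of the spectral measures. The function $j_\nu$ is bounded and continuous. We may therefore pass to the limit in (4), with $\nu$ fixed at the root for the limiting measure. $\blacksquare$

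### S.1.4 Proof of Lemma 5

Let $\omega_1,\dots,\omega_n\in\Omega$ underlie the samples. For a bounded function $g$, write $\vec g=(g(\omega_i)/\sqrt n)_i$. With $\Theta=\operatorname{diag}(\theta_i)$ and $G=(\zeta_i\cdot\zeta_j)_{ij}$,
$$P=\vec s\,\vec s^\top+\Theta^{1/2}G\,\Theta^{1/2}.$$
For $d\ge n$, the singular values of a $d\times n$ standard Gaussian matrix lie within $\sqrt n+u$ of $\sqrt d$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Hence $\|G-I\|\to0$ in probability. Also $\|P\|$ is bounded by a constant with probability tending to one, and each of its moments is bounded uniformly in $n$.

For bounded $g$ and $g'$, the law of large numbers gives $\vec g\,'\cdot\vec g\to\langle g',g\rangle$. Therefore
$$P\vec g-\overrightarrow{Ag}=\big(\vec s\cdot\vec g-\langle s,g\rangle\big)\vec s+\Theta^{1/2}(G-I)\Theta^{1/2}\vec g$$
tends to zero in norm, in probability. The function $Ag$ is again bounded. Induction on the degree now shows that
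$$\vec g\,'\cdot\psi(P)\vec g\ \to\ \langle g',\psi(A)g\rangle\quad\text{in probability}\tag{10}$$
for every polynomial $\psi$. Uniform approximation on a compact interval extends (10) to continuous $\psi$.

Write $w(t)=(c_n,v_n)$. By (10), $R_{\rm train}\to\mathcal T_\infty(t)$ and $c_n=\vec s\cdot\phi_t(P)\vec y\to c(t)$. The test loss is
$$R(S_n,t)=\tfrac12\|y-c_ns\|^2+\frac n{2d}\,\mathbb E[\theta]\,\|v_n\|^2 .$$
By (8), $w(t)$ is bounded uniformly in $n$. So the last term vanishes, and both losses converge in $L^1$.

The argument applies equally to $n-1$ samples from the same distribution, since this only multiplies $\Theta$ by $n/(n-1)$. The sample $z_i$ is independent of $w^{-i}$. Hence $w^{-i}\cdot x_i-c(t)s_i\to0$ in $L^2$, and
$$\mathbb E\big|\ell(w^{-i},z_i)-\tfrac12(y_i-c(t)s_i)^2\big|\to0 .$$
This expectation does not depend on $i$. Averaging over $i$ and applying the law of large numbers proves the claim about $\bar\Delta_n$. $\blacksquare$

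### S.1.5 Proof of Theorem 6

**A triple for each direction.** Let $H=L^2(\mu)$, and let $B$ be multiplication by $\lambda$. Given $\xi\in H$ with $\|\xi\|\le1$, put $\sigma=\sqrt\lambda\,\xi$. The operator
$$\Lambda=B-\sigma\otimes\sigma=B^{1/2}(I-\xi\otimes\xi)B^{1/2}$$
is bounded and positive semi-definite. By the spectral theorem there are a finite measure $\pi$ and a unitary map $V:H\to L^2(\pi)$ such that $V\Lambda V^{-1}$ is multiplication by a bounded function $\theta\ge0$.

Let $\varrho$ be the probability density with respect to $\pi$ that is proportional to $1+(V\sigma)^2+(V1)^2$. Replace $\pi$ by $\varrho\pi$ and $V$ by $\varrho^{-1/2}V$. Now $\pi$ is a probability measure, $V$ is still unitary, $\theta$ is unchanged, and
$$s=V\sigma,\qquad y=\sqrt2\,V1$$
are bounded. For this triple, $A=VBV^{-1}$. Lemma 5 gives, at every time $u$,
$$\mathcal T_\infty(u)=\int e^{-2u\lambda}d\mu,\qquad \mathcal R_\infty(u)=\big\|1-\langle\sigma,\phi_u\rangle\,\sigma\big\|_H^2.\tag{11}$$

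**Part (i).** Let $p$ be feasible. Put $M=(1-p)/\sqrt\lambda$, with $M(0)=0$, and $W=\sqrt\lambda\,\phi$. Suppose that $M\in H$. Then
$$\langle M,W\rangle-\|M\|^2=C(p)\ge0 .$$
So $\xi=M/\sqrt{\langle M,W\rangle}$ has norm at most one; we take $\xi=0$ if $M=0$. For this choice, $\langle\sigma,\phi\rangle\sigma=\sqrt\lambda\,M=1-p$, and (11) gives
$$\mathcal R_\infty(t)=\int p^2\,d\mu.\tag{12}$$
The function $1-p_*$ is smooth and vanishes at $0$, so its $M$ is bounded on the support of $\mu$. Taking $p=p_*$ proves (i).

**Part (ii).** Here $Z=\int\lambda^{-1}d\mu=2\int_0^\infty\mathcal T$ is finite. Take $\xi=(Z\lambda)^{-1/2}$. Then $\sigma=Z^{-1/2}$ is constant, so $y$ is proportional to $s$. Moreover,
$$1-\langle\sigma,\phi_t\rangle\sigma=\frac1Z\int\frac{e^{-t\lambda}}\lambda\,d\mu=\frac2Z\int_{t/2}^\infty\mathcal T .$$
Substituting this into (11) gives (6).

**Part (iii).** In the model of (i), $c(t)=\sqrt2\,\|M\|>0$, because $p_*<1$ on $(0,\infty)$. Mix into the distribution the sample $x=(Kn,0)$, $y=0$, with probability $n^{-2}$. It appears in the training set with probability at most $1/n$. By (8), the training and test losses remain uniformly bounded. The limiting training curve is therefore unchanged, and the limiting test loss becomes $\mathcal F(t)+\frac12K^2c(t)^2$. Varying $K$ proves (iii). $\blacksquare$

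### S.1.6 Proof of Corollary 7

Since $1-p_*=\lambda\phi-(p_*-r)$, the equality $C(p_*)=0$ reads
$$\int(p_*-r)\phi\,d\mu=\int_{\lambda>0}\frac{(p_*-r)^2}\lambda\,d\mu\ \ge\ 0 .$$
Let $N(t)=\|\phi_t\|_{L^2(\mu)}$. Using $\phi_t\ge tr_t$, $\partial_t\phi_t=r_t$ and Cauchy–Schwarz,
$$t\,\mathcal T(t)\le\int r\phi\,d\mu=N(t)N'(t)\le\int p_*\phi\,d\mu\le N(t)\sqrt{\mathcal F(t)}.\tag{13}$$
In particular $N'\le\sqrt{\mathcal F}$, so $N(t)\le\int_0^t\sqrt{\mathcal F}$. Substituting this into (13) proves the second inequality.

For the first, (1) gives $N(t)^2=\int_0^t\int_0^t\mathcal T\big(\frac{u+u'}2\big)\,du\,du'$. The square $[0,t]^2$ contains the triangle $u+u'\le t$ and lies in the triangle $u+u'\le2t$. Hence
$$4\int_0^{t/2}u\,\mathcal T(u)\,du\ \le\ N(t)^2\ \le\ 4\int_0^tu\,\mathcal T(u)\,du.\tag{14}$$
Combine the upper bound with (13). $\blacksquare$

### S.1.7 Proof of Theorem 8

**The inequality.** Normalize $\mu$ to a probability measure, and write $p=p_*\in(0,1]$. The right side of (7) increases with $\delta$, so it suffices to treat $\delta^2=\int p^2d\mu$. Define
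$$\omega(p)=\int_1^2p^u\,du=\frac{p(1-p)}{\log(1/p)},\qquad\omega(1)=1 .$$
We claim that for $\lambda>0$,
$$\frac{(p-r)(1-p)}{\log(1/r)}\ \le\ \omega(p)-e\,(r^2-2rp).\tag{15}$$
If $p>r$, the left side is at most $\omega(p)$, and $r^2-2rp<0$. If $p\le r$, the inequality $r\log(1/r)\le1/e$ bounds the left side by
$$-e\,r(r-p)(1-p)\le-e\,r(r-2p).$$
This proves (15).

Since $\log(1/r)=t\lambda$, the left side of (15) integrates over $\lambda>0$ to $C(p)/t=0$. The right side is positive at $\lambda=0$. We also have $\int rp\,d\mu\le\delta\sqrt\tau$, and $\int p^ud\mu\le\delta^u$ for $1\le u\le2$. Therefore
$$e\,(\tau-2\delta\sqrt\tau)\le\omega(\delta)\le\frac\delta{\log(1/\delta)} .$$
Solving this quadratic inequality in $\sqrt\tau$ gives (7).

Fix $\eta\in(0,1)$. At $\delta=(1-\eta)e\tau\log(1/\tau)$, the right side of (7) equals $(\sqrt{1-\eta}+o(1))\sqrt\tau$ as $\tau\to0$. This value of $\delta$ and all smaller ones are therefore excluded for small $\tau$. The asymptotic bound follows.

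**Sharpness.** Take $t=1$ and $L=\log(1/\varepsilon)$. Let $\mu$ have mass $\varepsilon$ at $1$ and mass $1-\varepsilon$ at $L$. As $\varepsilon\to0$, the noiseless model of Theorem 6(ii) has
$$\tau=\varepsilon e^{-2}+(1-\varepsilon)\varepsilon^2\sim\frac{\varepsilon}{e^2},\qquad \delta=\frac{\varepsilon/e+(1-\varepsilon)\varepsilon/L}{\varepsilon+(1-\varepsilon)/L}\sim\frac{\varepsilon L}e .$$
Thus $\delta\sim e\,\tau\log(1/\tau)$. By Lemma 5, finite problems approximate these values arbitrarily well. $\blacksquare$

### S.1.8 Proof of Proposition 9

Compact support of $\mu$ makes $w$, $\vec r=r(P)\vec y$ and $\vec\alpha=\phi(P)\vec y$ square integrable. Apart from this, the proofs of Lemma 1, of (4), and of the algebraic identities in S.1.2 use only $r+\lambda\phi=1$.

If $I>0$, then (9) shows that (2) has a unique root, and the lower bound follows as before. If $I\le0$, let $\nu\downarrow0$ in (4). Dominated convergence gives $\mathcal R\ge\mu(\{0\})$.

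For attainment, take $p=p_*$ if $I>0$ and $p=\mathbf 1_{\{\lambda=0\}}$ if $I\le0$. In the second case $C(p)=-I\ge0$, and
$$\|M\|^2=\int_{\lambda>0}\frac{d\mu}\lambda=I+\int_{\lambda>0}\phi\,d\mu<\infty .$$
So the construction leading to (12) applies in both cases. The proof of Lemma 5 holds for polynomial $\phi$, with the moment bounds on $\|P\|$ replacing (8). Weak convergence of the spectral measures follows from (10). $\blacksquare$

## Appendix S.2 Proofs and Calculations in Section 4

### S.2.1 Proof of Lemma 10

The span of $y$ and $\theta y$ is invariant under $A$. Write $e^{-tA}y=(q-g\theta)y$. Then
$$\dot q=-q+h^2g,\qquad \dot g=q-g,\qquad q(0)=1,\quad g(0)=0 .$$
The solution is $q=e^{-t}\cosh ht$ and $g=e^{-t}\sinh(ht)/h$. Since $\dot c=\langle s,e^{-tA}y\rangle=q-h^2g=-\dot q$, we have $c=1-q$. Hence
$$2\mathcal R_\infty=q^2,\qquad 2\mathcal T_\infty=q^2-2h^2qg+h^2g^2 .$$
These give the stated formulas. For $t>0$ the gap has the sign of $2h-\tanh ht$, which vanishes at $t_0$. The limit of the ratio follows from $hg/q\to1$. $\blacksquare$

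### S.2.2 Proof of Theorem 12

By (14), $N(t)^2$ has order $t^{2-a}$, $\log t$ and $1$ in the three cases, respectively. Inequality (13) gives $\mathcal F\ge t^2\mathcal T^2/N^2$, which proves all three lower bounds. For $a<2$, the upper bound is $\mathcal F\le\mathcal T$.

Let $a\ge2$. Since $\mathcal T\to0$, there is no atom at $0$. Put
$$I(t)=\int\frac{r_t}\lambda\,d\mu=2\int_{t/2}^\infty\mathcal T=\Theta(t^{1-a}),\qquad \beta=\frac{2I(t)}{N(t)^2},$$
and take $p=\beta\phi_t$ on $(0,\infty)$. We have $0\le p\le\beta t\to0$. For large $t$, therefore, $(p-r)(1-p)\ge p/2-r$. Using $\phi/\lambda\ge\phi^2$, we obtain
$$C(p)\ge\tfrac\beta2N^2-I=0 .$$
Lemma 2 now gives $\mathcal F\le\beta^2N^2=4I^2/N^2$, which has the required order.

For the last claim, take $d\mu=\lambda^{a-1}d\lambda$ on $[0,1]$. Then $\mathcal T(t)=\Theta(t^{-a})$, and (6) gives $\mathcal R_\infty(t)=\Theta(t^{2-2a})$. $\blacksquare$

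### S.2.3 Proof of Proposition 13

With probability tending to one, the non-zero training inputs are distinct, and the number of zero inputs lies between $2$ and $2\varepsilon n$. Work on this event. Consider training on $S_n$ or on one of its leave-one-out subsets, and let $n'$ be the size of that dataset.

By orthogonality and symmetry, all non-zero training inputs have the same pre-activation $u=v\cdot x$. It starts at $0$ and satisfies
$$\dot u=\frac{100\,n}{\varepsilon^2n'}\,\big(1-c\chi(u)-\varepsilon\tanh u\big)\big(c\chi'(u)+\varepsilon\operatorname{sech}^2u\big).$$
The training loss never exceeds $1/2$, so Cauchy–Schwarz gives $|\dot c|\le1$. For $t\le\varepsilon/10$ and $u\in[0,1]$, the first bracket is therefore at least $1/2$. The second is at least $\varepsilon/5$, because $\operatorname{sech}^21>2/5$. Hence $\dot u\ge10/\varepsilon$, and $u$ reaches $1$ by time $\varepsilon/10$.

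For $u\ge1$ we have $\chi=\chi'=0$ and $\dot u>0$, so $u$ never returns below $1$. From then on, the prediction on every non-zero training input lies in $[0,\varepsilon]$. Also $\dot c=\kappa(1-c)$, where $\kappa>0$ is the fraction of zero inputs. Thus $c\to1$.

The training loss on $S_n$ is non-increasing, and eventually it is at least $\frac12(1-2\varepsilon)(1-\varepsilon)^2\ge\frac12(1-4\varepsilon)$. This proves the first claim.

The zero input and every unseen input have $v\cdot x=0$, so their prediction is $c\to1$. The remaining inputs have total probability at most $n/d=n^{-2}$, and their loss is eventually at most $1/2$. This proves the second claim.

Finally, each omitted input is either zero or unseen by its leave-one-out model. All leave-one-out losses therefore tend to zero, which proves the third claim. $\blacksquare$
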